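# A bursting phase of the excitatory-inhibitory contact process: periodic activity on sparse directed networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excitatory-inhibitory contact process without inhibition of inhibitory nodes cannot oscillate in the fully-connected limit, and on sparse networks it is known for its asynchronous phase. We prove that it also has a phase of recurrent population bursts. This phase exists on infinitely large annealed and quenched directed random networks of large fixed in-degree $K$. It requires an activation rate above the mean-field Hopf line, and inhibition in an interval slightly above the mean-field ignition threshold. The burst amplitude has an essential singularity, and the leading term of the period is independent of the activation rate. Sparsity shifts the threshold for ignition from a small seed by an explicit amount of order $1/\ln^2K$. In the bursting phase, the annealed equations have a stable limit cycle and the quenched process has an exactly time-periodic law. On or below the Hopf line, the annealed equations have no periodic orbit for any $K$.

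---

Cortical networks display irregular asynchronous firing [1,2], neuronal avalanches [3] and collective rhythms [4]. Minimal models help to identify which ingredients each regime needs. One such model is the excitatory-inhibitory contact process (EI-CP) of Corral López, Buendía and Muñoz [5], which adds inhibitory nodes to the ordinary contact process. On fully-connected networks its quiescent state has a line of Hopf bifurcations, but the oscillations are *frustrated*: activity makes a single excursion, the net input becomes negative, and the network falls silent [5,6]. On sparse networks, input fluctuations produce a "Jensen's force" that prevents this silence [7,8], and an asynchronous phase appears.

Sparsity thus removes the very obstacle that frustrates the oscillations. Yet the numerical study in [5] concluded that sparsity also erases the Hopf line, leaving only noise-driven quasi-oscillations around a stable fixed point. Those fade as the network grows [9].

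Here we ask whether sparsity can release the frustrated oscillations. Can Jensen's force restart an excursion after each collapse, and so produce a rhythm in an infinite network? Does the Hopf line keep any meaning? Does the answer survive when the wiring is frozen? For large in-degree, all three answers are affirmative.

The closest earlier result is that discrete synaptic events can induce oscillations in externally driven inhibitory networks of spiking neurons, found by mean-field theory and simulation [10]. Noise-induced periodicity has also been proved for some mean-field diffusions [11,12]. The nodes of the EI-CP have two states and no drive, delay, refractoriness or adaptation, and our quenched results use no closure approximation. All proofs are in the Supplemental Information (SI).

In the EI-CP, a fraction $\alpha\in(0,1)$ of the $N$ nodes is excitatory. Every node has $\alpha K$ excitatory and $(1-\alpha)K$ inhibitory inputs, both numbers being integers. Active nodes turn silent at rate $1$. A silent node with $X$ active excitatory and $Y$ active inhibitory inputs turns active at rate $(\lambda/K)(X-rY)_+$ if it is excitatory, and at rate $(\lambda/K)X$ if it is inhibitory. This is the case $r_i=0$ on which [5] focuses. We allow any $r>0$.

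In an *annealed* network the inputs are redrawn at every update. In a *quenched* network each node draws its inputs once, uniformly and independently of the other nodes. Initial states are independent, with a law that depends only on the type of the node. We always let $N\to\infty$ first, at fixed $K$, so that the quenched network becomes an infinite directed tree (SI-IV.B).

Let $u=\rho_e/\alpha$ and $v=\rho_i/(1-\alpha)$ be the active fractions of the two populations, and set
$$a=\alpha\lambda,\qquad \kappa=r(1-\alpha)/\alpha .$$
For $\alpha=1/2$, the value used in [5], these are $a=\lambda/2$ and $\kappa=r$.

Consider first the fully-connected network, for which
$$\dot u=-u+a(1-u)(u-\kappa v)_+,\qquad \dot v=-v+a(1-v)u. \tag{1}$$
The Hopf line is $a=2$, $\kappa>1/4$. Equation (1) has no periodic orbit for any parameters. For $a>2$, a small excitatory seed *ignites* the network if $\kappa\le1/4$, meaning that a finite fraction of the nodes stays active. If $\kappa>1/4$, a small enough seed dies out (SI-II).

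On annealed sparse networks, Eq. (1) is replaced by [5]
$$\dot u=-u+\frac{\lambda}{K}(1-u)\,\mathbb E(X-rY)_+,\qquad \dot v=-v+a(1-v)u, \tag{2}$$
where $X\sim\mathrm{Bin}(\alpha K,u)$ and $Y\sim\mathrm{Bin}((1-\alpha)K,v)$ are independent. On quenched networks the equations for $u$ and $v$ do not close. For $a>2$ and $\kappa>1/4$, define
$$\epsilon=\sqrt{4\kappa-1},\qquad A=\exp\left[\frac{\pi}{\epsilon}\Big(1-\frac2a\Big)\right]. \tag{3}$$
The number $A$ is the amplification achieved in one excursion. The fate of a seed depends on how it compares with $K$. Below, $f\asymp g$ means that $f/g$ lies between two positive constants. These constants, and those in $O(\cdot)$, depend only on $\alpha$ and $\lambda$.

**Theorem 1 (bursts and ignition).** *Fix $\alpha$ and $\lambda$ with $a>2$. There are positive constants $\epsilon_0,K_0,\delta,c_-,c_+$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $K\ge K_0$, on annealed and on quenched networks, from every seed with $0<u(0)\le\delta/K$ and $v(0)\le u(0)$.*

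***(i)*** *If $A\le c_-K$, the activity bursts forever. After a transient, time divides into consecutive intervals, each of length*
$$T=\frac{\pi}{\epsilon}+\frac{a}{a-1}\ln\frac1\epsilon+O(1), \tag{4}$$
*on each of which*
$$\max\rho_e\asymp \frac AK,\qquad \min\rho_e\asymp\frac{\epsilon}{K}. \tag{5}$$

***(ii)*** *If $A\ge c_+K$, the seed ignites the network: $u(t)\ge(a-2)/(16a)$ for all large $t$.*

Three consequences follow.

**(A) A phase of finite width.** The upper end $\epsilon_0$ of the bursting interval does not depend on $K$, so the phase does not shrink away as $K\to\infty$. At fixed $\epsilon$ its densities are of order $1/K$, which is why Eq. (1) misses it. Near the lower end, where $A\asymp K$, each burst recruits a finite fraction of the network, and the excitatory density between bursts falls to order $1/(K\ln K)$.

**(B) A rhythm set by inhibition.** For $\alpha=1/2$ the leading term of the period is $\pi/\sqrt{4r-1}$, whatever the value of $\lambda>4$. The amplitude has an essential singularity at $r=1/4$.

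**(C) Slow convergence to mean field.** The change from ignition to bursting takes place within the window
$$\kappa=\frac14+\frac{\pi^2(1-2/a)^2}{4\ln^2K}+O\Big(\frac1{\ln^3K}\Big). \tag{6}$$
Although input fluctuations are of order $K^{-1/2}$ at finite density, this boundary moves by more than any negative power of $K$.

The mechanism is visible in the ratio $q=v/u$. While $1/K\ll u\ll1$ and the mean input is positive, $\dot q\approx a(1-q+\kappa q^2)$. The two roots of this polynomial merge at $\kappa=1/4$. Just beyond that value, $q$ needs a time $2\pi/(a\epsilon)$ to pass the bottleneck they leave behind. Meanwhile the activity grows at rate $a/2-1$, hence by the factor $A$. Unless saturation intervenes, inhibition then takes over and both populations decay. At densities of order $1/K$, many nodes have no active inhibitory input, so excitation recovers and $q$ is reset to a value near $1$.

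The same passage through a bottleneck underlies other essential singularities [13]. Matching it to a cutoff is the idea behind the Brunet-Derrida correction to front velocities [14], which has the form (6).

The bursts correspond to exactly periodic states.

**Theorem 2 (periodic states).** *The constants in Theorem 1 can be chosen so that, in case (i), the following also holds.*

***(i)*** *On annealed networks, all the seeds of Theorem 1 converge to the same limit cycle. Its nontrivial Floquet multiplier is $O(\epsilon^{a/(a-1)})$ and lies in $(0,1)$.*

***(ii)*** *The quenched EI-CP on the infinite tree has an initial distribution from which the law of the whole configuration is periodic in time. Its minimal period and its densities obey (4) and (5).*

Finally, we relate the bursts to the Hopf line and to the asynchronous state.

**Theorem 3 (annealed networks).**

***(i)*** *If $a\le2$, every solution of (2) converges to a fixed point, for every $K$ and $r$.*

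***(ii)*** *If $a>2$, there is $u_0>0$ such that, for small $\epsilon$ and large $K$, Eq. (2) has exactly one fixed point with $0<u\le u_0$. This asynchronous state has $\rho_e\asymp1/K$. There are $2<a_1<a_2$, depending only on $\alpha$, such that it is repelling if $a<a_1$ and attracting if $a>a_2$.*

Hence Eq. (2) has a periodic orbit for some $K$ and $r$ **if and only if** $\lambda>2/\alpha$. The mean-field Hopf line, at which the mean-field model does not oscillate, is the exact threshold for oscillations in the annealed sparse model.

Slightly above this line, for small $\epsilon$ and large $K$, the asynchronous state is unstable. Far above it, three behaviors coexist in the bursting phase: a stable asynchronous state, a stable burst cycle, and high activity, which has its own trapping region (SI-III.A).

In summary, on sparse directed networks of large degree, the force that sustains asynchronous activity also turns the frustrated oscillations of the EI-CP into periodic bursts. Our constants are not explicit, so we do not claim that bursts occur at the in-degrees $K=8$ and $K=30$ quoted in [5]. We have not proved that the quenched periodic state is attracting, nor a quenched version of Theorem 3. Lattices, undirected graphs, the case $r_i>0$ and the interior of the window (6) remain open.

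---

# Supplemental Information

## I. Derivation of the equations

### A. Annealed networks

Set
$$k=\alpha K,\qquad \beta=\frac{1-\alpha}{\alpha},\qquad x=ku=K\rho_e,\qquad y=kv,\qquad q=\frac yx .$$
With $X,Y$ as in (2), let
$$Z=X-rY,\qquad F(x,y)=\mathbb EZ_+,\qquad g=F/x .$$
Then $\mathbb EX=x$, $\mathbb EY=\beta y$ and $\mathbb EZ=x-\kappa y$. Equation (2) is the case $\eta_e=\eta_i=0$ of
$$\dot x=x\,[-1+a(1-u)g+\eta_e(t)],\qquad \dot y=-y+x\,[a(1-v)+\eta_i(t)]. \tag{S1}$$

Except in Sec. II and in the proof of Theorem 3(i), we assume $a>2$ and $1/4\le\kappa\le3/10$. Positive constants $c,C$ depend only on $\alpha,\lambda$ and may change from line to line. The following bounds are proved in Sec. IV.A.

**Lemma 1.** *For $0<x\le k$ and $0\le y\le k$, with constants depending only on $\alpha$:*

*(a) $\max\{0,\,1-\kappa q,\,1-\beta y\}\le g\le1$.*

*(b) $g\le(1-\kappa q)_++C\sqrt{(1+q)/x}$.*

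*(c) $0\le F_x\le1$, and this holds for every $r>0$. If $\kappa q\ge2$, then $g$, $F_x$ and $\mathbb P(Z>-2)$ are at most $Ce^{-cy}$.*

*(d) $\operatorname{Var}Z_+\le Cx$.*

### B. Quenched networks

In the infinite tree, every node has $k$ excitatory and $\beta k$ inhibitory inputs, which are the roots of disjoint subtrees. The trajectories of these inputs are therefore independent, as in other diluted asymmetric networks [15]. At each time, $X$ and $Y$ have exactly the binomial laws used in (2). The only difference from the annealed case is that a node is correlated with its own input.

**Lemma 2.** *There is $B=B(\alpha,\lambda)$ such that, if $u(0)>0$, the quenched densities satisfy (S1) with*
$$|\eta_e(t)|,\ |\eta_i(t)|\le B/k\qquad\text{for all }t\ge0. \tag{S2}$$

*Proof.* Given the trajectories of its inputs, a node is a two-state chain. Its activation rate is $h=(a/k)Z_+$ or $h=(a/k)X$, according to its type. Its conditional probability $p$ of being active solves $\dot p=-p+(1-p)h$, with $p(0)$ deterministic. Thus $m=\mathbb Ep$ satisfies
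$$\dot m=-m+(1-m)\,\mathbb Eh-\operatorname{Cov}(p,h). \tag{S3}$$
Multiplying by $k$ gives (S1), with $\eta=-k\operatorname{Cov}(p,h)/x$ for each type.

For an independent copy $(p',h')$,
$$\frac{d}{dt}(p-p')=-(1+h)(p-p')+(1-p')(h-h'),$$
so that
$$|p-p'|(t)\le\int_0^te^{-(t-t')}|h-h'|(t')\,dt'. \tag{S4}$$
By Lemma 1(d) and $\operatorname{Var}X\le x$, the standard deviation of $h$ is at most $C_0\sqrt x/k$. Since $\dot x\ge-x$, we have in particular
$$x(t')\le e^{3(t-t')/2}x(t)\qquad(t'\le t). \tag{S5}$$
Minkowski's inequality applied to (S4) then bounds the standard deviation of $p(t)$ by $4C_0\sqrt{x(t)}/k$. Hence $|\operatorname{Cov}(p,h)|\le4C_0^2x/k^2$, and we take $B=4C_0^2$. ∎

The covariance bound uses only (S5) and the one-time laws of the input. It assumes nothing about correlations of the input in time, a fact needed in Sec. III.E.

We call any solution of (S1) whose errors are measurable and obey (S2) a *pseudo-orbit*. Both the annealed and the quenched densities are pseudo-orbits. Differential inequalities are understood almost everywhere.

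## II. Mean-field dynamics

Consider Eq. (1) with $u>0$. Where $\kappa q\ge1$, we have $\dot u=-u$ and $\dot q=a(1-v)\ge0$. This zone is therefore invariant, and all its orbits decay to zero. Where $\kappa q<1$,
$$\dot u=u[-1+a(1-u)(1-\kappa q)],\qquad \dot q=a[1-q+\kappa(1-u)q^2].$$
Here $\partial_q\dot u\le0$ and $\partial_u\dot q\le0$, so the system is competitive. The coordinates of a bounded orbit of a planar competitive system are eventually monotone [16]. Hence (1) has no periodic orbit.

Let $\kappa>1/4$. While $u$ is small and $\kappa q<1$, $\dot q$ is bounded below by a positive number. Since $\dot u\le au$, a small enough seed reaches $\kappa q=1$ while it is still small, and then dies out.

Let $\kappa\le1/4$ and $a>2$. The set $q\le2$ is invariant, and on it $\dot u/u\ge-1+a(1-u)/2$. A seed with $q\le2$ therefore has $\liminf u\ge1-2/a$.

## III. Results on sparse networks

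In Secs. III.A–E, $\epsilon>0$ is small and $k$ is large, in terms of $\alpha$ and $\lambda$ only. In particular, $-3/2\le\dot x/x\le a$ and $\dot y\le-y+(a+1)x$ along every pseudo-orbit.

### A. Jensen's force, saturation and small seeds

From (S1),
$$\dot q=a[1-v-(1-u)qg]+\eta_i-q\eta_e. \tag{S6}$$
Define
$$b=\frac a2-1,\qquad \omega=\frac{a\epsilon}{2},\qquad w=a\Big(\kappa q-\frac12\Big),\qquad j=g-(1-\kappa q)\ge0 .$$
Thus $A=e^{\pi b/\omega}$, and $j$ is Jensen's force per unit of activity. In the zone $\kappa q\le1$, that is $|w|\le a/2$, Lemma 1(b) gives $j\le Cx^{-1/2}$. Using $v=qu$, the equations in this zone become
$$\dot w=w^2+\omega^2-D,\qquad D=\Big(w+\frac a2\Big)^2u+a\Big(w+\frac a2\Big)(1-u)j+O(1/k), \tag{S7}$$
$$\frac{\dot x}{x}=b-w+R,\qquad R=-\Big(\frac a2-w\Big)u+a(1-u)j+O(1/k). \tag{S8}$$
In particular,
$$D\ge-C/k,\qquad |D|+|R|\le C\,(x^{-1/2}+u+1/k). \tag{S9}$$

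*The high-activity region.* Put $u_1=b/(8a)$ and $w_1=b/8$, and assume $\omega\le w_1$. By (S8),
$$\dot x/x\ge b/2\qquad\text{if }u\le u_1\text{ and }w\le w_1. \tag{S10}$$
If $w=w_1$ and $u\ge u_1$, then (S7) gives
$$\dot w\le2w_1^2-\frac{a^2u_1}{4}+\frac Ck=\frac{b(b-a)}{32}+\frac Ck<0 .$$
Both signs persist near the respective boundaries. Hence
$$\mathcal U=\{u\ge u_1,\ w\le w_1\}$$
is forward invariant for the annealed and quenched densities.

*Small seeds.* Put $y_*=1/(10\beta)$ and $\delta=\min\{1,\,y_*/(2a+2)\}$. In the box $\{x\le\delta,\ y\le y_*\}$ we have $g\ge9/10$ by Lemma 1(a). It follows that
$$\frac{\dot x}{x}\ge\frac{7a}{8}-1>0,\qquad \frac{d}{dt}\Big(y-\frac65x\Big)\le-\Big(y-\frac65x\Big). \tag{S11}$$
The second inequality follows from the first and $\dot y\le-y+(a+B/k)x$. Consequently every seed in Theorem 1 keeps $q\le6/5$ until it reaches the segment
$$\Gamma=\{x=\delta,\ 0\le q\le3/2\}.$$

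### B. The rise of a burst and ignition

**Lemma 3.** *Start a pseudo-orbit on $\Gamma$ at time $0$, and let $\tau$ be the first time at which $u=u_1$ or $w=w_1$.*

*(a) If $w(\tau)=w_1$, then $\tau=\pi/\omega+O(1)$ and $x(\tau)\asymp A$.*

*(b) If $A/k$ is small enough, then $w(\tau)=w_1$.*

*Proof.* By (S10), $\tau\le C\ln k$, and on $[0,\tau]$
$$x(t)\ge\delta e^{bt/2},\qquad u(t)\le u_1e^{-b(\tau-t)/2}. \tag{S12}$$
Introduce a Prüfer phase $s\in(0,\pi/\omega)$ by $w=-\omega\cot\omega s$. Set
$$d=\frac\pi\omega-s,\qquad S=\frac{\sin\omega s}{\omega}=(w^2+\omega^2)^{-1/2},\qquad H=\ln x-bs-\ln S .$$
Then $c\le S\le\min(s,d)$. Since $dw/ds=S^{-2}$ and $d\ln S/ds=-w$, Eqs. (S7) and (S8) give
$$\dot s=1-DS^2,\qquad \dot H=R+(b-w)DS^2. \tag{S13}$$

On $\Gamma$ we have $w\le-a/20$. The inequality $\omega\cot\omega s\le1/s$ therefore gives $s(0)\le20/a$. Also $H(0)=O(1)$.

By (S9), $\dot s\le1+Cs^2/k$. Since $\tau\le C\ln k$, a continuity argument shows that $\dot s\le2$ and $s\le C\ln k$ on $[0,\tau]$. The term $Cs^2/k$ then has integral $O(k^{-1}\ln^3k)$, and so
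$$s(t')-s(t)\le t'-t+1\qquad(0\le t\le t'\le\tau). \tag{S14}$$
In particular $S(t)\le t+C$. With (S12), this gives $\int_0^\tau(x^{-1/2}+1/k)S^2\,dt\le C$. Inserting (S9) into (S13), we obtain
$$|s(t)-t|+|H(t)|\le C\,[1+I(t)],\qquad I(t)=\int_0^tuS^2\,dt'. \tag{S15}$$

(a) Suppose $w(\tau)=w_1$. Since $w=\omega\cot\omega d$, we have $d(\tau)\le1/w_1$. By (S14), $S(t)\le d(t)\le\tau-t+C$, and (S12) then yields $I(\tau)\le C$. Now $s(\tau)=\pi/\omega+O(1)$ and $S(\tau)\asymp1$, so (S15) gives both claims.

(b) As long as $I\le1$, Eq. (S15) gives
$$x\le CSe^{bs}\le CA\,d\,e^{-bd}.$$
Because $S\le d$, it follows that $u\le CA/k$ and $u^{1/2}S^2\le C(A/k)^{1/2}$. By (S12), $\int_0^\tau u^{1/2}dt\le C$, so $I\le C(A/k)^{1/2}$. If $A/k$ is small, $I$ therefore cannot reach $1$ on $[0,\tau]$. Hence $u(\tau)\le CA/k<u_1$, which forces $w(\tau)=w_1$. ∎

*Proof of Theorem 1(ii).* The seed reaches $\Gamma$. If $w(\tau)=w_1$, Lemma 3(a) gives $cA\le x(\tau)\le u_1k$. This is impossible when $A\ge c_+K$ and $c_+$ is large. The orbit therefore enters $\mathcal U$ at time $\tau$, and from then on $u\ge u_1=(a-2)/(16a)$. ∎

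### C. Collapse and recovery

Write $\ell=\ln A=\pi b/\omega$, so that $\ell\asymp1/\epsilon$.

**Proposition 4.** *If $\epsilon$ and $A/k$ are small enough, every pseudo-orbit starting on $\Gamma$ returns to $\Gamma$. Its first return time $T$ satisfies (4), and $q(T)\le5/4$. On $[0,T]$ we have $\max x\asymp A$, $\min x\asymp1/\ell$, and $u,v\le CA/k$.*

*Proof.* By Lemma 3, $x$ increases until a time $\tau=\pi/\omega+O(1)$, at which $x\asymp A$ and $w=w_1$. We follow the orbit through three further stages.

*Inhibition takes over.* Let $Q=4a$. If $q\ge Q$, then $\kappa q\ge2$ and $\dot y\le-y/2$. If $q\le Q$, then (S6) and Lemma 1(b) give
$$\dot q\ge a[1-q(1-\kappa q)_+]-C\,(u+x^{-1/2}+1/k).$$
The first term equals $(w^2+\omega^2)/(a\kappa)$ if $\kappa q\le1$, and equals $a$ otherwise. For $w\ge w_1$ it is at least $w_1^2/a$. Hence there are positive constants $c_1,M_0,u_2$ such that
$$\dot q\ge c_1\qquad\text{if }w\ge w_1,\ q\le Q,\ x\ge M_0,\ u\le u_2. \tag{S16}$$
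During a time $Q/c_1$ after $\tau$, we still have $x\asymp A$. Thus $x>M_0$ and $u<u_2$ there, because $A$ is large and $A/k$ is small. So $q$ reaches $Q$ at a time
$$t_1=\pi/\omega+O(1),\qquad\text{with }x(t_1)\asymp y(t_1)\asymp A. \tag{S17}$$

*Both populations decay.* Put $M=\max(QM_0,y_*)$, and let $t_2$ be the first time after $t_1$ at which $y=M$. While $q\ge Q$, $y$ decreases. Any contact with $q=Q$ before $t_2$ thus has $M_0<x\le x(t_1)$, and (S16) prevents a crossing. Therefore $q\ge Q$ and $\dot y\le-y/2$ throughout $[t_1,t_2]$.

It follows that $t_2-t_1\le C\ln k$ and $y(t)\ge Me^{(t_2-t)/2}$. By Lemma 1(c),
$$\int_{t_1}^{t_2}(g+F_x+1/k)\,dt\le C. \tag{S18}$$
The first equation of (S1) now gives $x(t)\asymp Ae^{-(t-t_1)}$. Since $v\le1/2$, the second gives $\frac{d}{dt}(ye^{t-t_1})\asymp A$, so
$$y(t)\asymp A\,(1+t-t_1)\,e^{-(t-t_1)} .$$
Setting $y=M$ yields
$$t_2-t_1=\ell+\ln\ell+O(1),\qquad x(t_2)\asymp1/\ell. \tag{S19}$$

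*Excitation recovers.* Let $t_3=t_2+\ln(2M/y_*)$. On $[t_2,t_3]$ we have $x\asymp1/\ell$, and so $x<\delta$. Let $T$ be the first time after $t_3$ at which $x=\delta$.

While $x\le\delta$, we have $\dot y\le-y+y_*/2$. Hence $y\le y_*$ on $[t_3,T]$, and (S11) applies there. It shows that $x$ grows exponentially, that $T-t_3\le C\ln\ell$, and that
$$y(t)\le\tfrac65x(t)+y_*e^{-(t-t_3)}. \tag{S20}$$
Thus $\int_{t_3}^T(y+1/k)\,dt\le C$. By Lemma 1(a), $\dot x/x=a-1+O(y+1/k)$ on this interval. Therefore
$$T-t_2=\frac{\ln\ell}{a-1}+O(1). \tag{S21}$$
For small $\epsilon$ this time is large, so (S20) gives $q(T)\le5/4$.

The time $T$ is the first return to $\Gamma$, because $x>\delta$ on $(0,t_1]$, $q\ge Q$ on $[t_1,t_2]$, and $x<\delta$ on $[t_2,T)$. Finally, add (S17), (S19) and (S21), and use
$$\frac\pi\omega+\ell=\frac{\pi(1+b)}{\omega}=\frac\pi\epsilon,\qquad \ln\ell=\ln\frac1\epsilon+O(1).$$
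This gives (4). The bounds on $x,u,v$ follow from the estimates for the separate stages. ∎

These estimates also show that, for any errors obeying (S2), the solution of (S1) started on $\Gamma$ stays in the range of Lemma 1 until it returns.

*Proof of Theorem 1(i).* The seed reaches $\Gamma$. Apply Proposition 4 to each successive return. In the quenched case this is allowed because (S2) holds uniformly in time. Equation (5) follows from $\rho_e=x/K$. ∎

### D. The limit cycle on annealed networks

*Proof of Theorem 2(i).* The annealed vector field is polynomial, with divergence
$$\operatorname{div}=-2+a(1-u)F_x-\frac{aF}{k}-au. \tag{S22}$$
By Proposition 4 and transversality, the return map $P:q(0)\mapsto q(T)$ is a smooth map from $[0,3/2]$ into $[0,5/4]$. Liouville's formula gives
$$P'=\frac{\dot x(0)}{\dot x(T)}\exp\int_0^T\operatorname{div}\,dt,$$
and $\dot x\asymp1$ on $\Gamma$. Use (S18) on $[t_1,t_2]$, and $F_x\le1$ elsewhere. Since $a\pi/\omega=2\pi/\epsilon$,
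$$\int_0^T\operatorname{div}\,dt\le-2T+a\,[t_1+(T-t_2)]+C=-\frac{a}{a-1}\ln\ell+O(1).$$
Thus $0<P'\le C\epsilon^{a/(a-1)}<1$. So $P$ has a unique fixed point, which attracts all of $\Gamma$. ∎

### E. The periodic state on quenched networks

*Proof of Theorem 2(ii).* We look for periodic laws of excitatory and inhibitory trajectories that reproduce themselves when used as inputs. Fixed-point arguments for periodic mean-field laws go back to [11]. We use the Schauder-Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

*The set.* Let $[T_-,T_+]\subset(0,\infty)$ contain all the return times allowed by Proposition 4. Let $\mathcal H$ be the set of $1$-periodic measurable pairs $\eta=(\eta_e,\eta_i)$ bounded by $B/k$, with the weak-* topology.

Give the paths $\sigma:\mathbb R\to\{0,1\}$ the $L^1_{\rm loc}$ topology. Let $\mathcal P$ be the set of path laws that are invariant under the unit shift and have at most $2naT_+$ expected jumps in $(-n,n)$, for every $n$. We use right-continuous versions of the paths. The number of jumps in an open interval is lower semicontinuous. Together with Helly's selection theorem and Markov's inequality, this makes $\mathcal P$ closed and tight. Hence
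$$\mathcal C=[0,3/2]\times[T_-,T_+]\times\mathcal H\times\mathcal P^2$$
is nonempty, compact, convex and metrizable.

*The map.* Given $(q_0,T,\eta,\nu_e,\nu_i)\in\mathcal C$, define its image $(q_0',T',\eta',\nu_e',\nu_i')$ in three steps.

1. Solve (S1) from $(\delta,\delta q_0)$ with errors $\eta(t/T)$. Let $T'$ be the first return time to $\Gamma$, and let $q_0'=q(T')$. For $\theta\in[0,1)$, put $\hat u(\theta)=u(T'\theta)$ and $\hat v(\theta)=v(T'\theta)$, and extend both periodically. The function $\hat u$ is continuous, because $x(0)=x(T')$.

2. Take $k$ paths of law $\nu_e$ and $\beta k$ paths of law $\nu_i$, all independent. We adjust their means by a quantile coupling. To each path $\sigma$, with mean $m(\theta)=\mathbb E\sigma(\theta)$, attach an independent uniform variable $U\in(0,1)$, and set
$$V(\theta)=\begin{cases}U\,m(\theta)&\text{if }\sigma(\theta)=1,\\ m(\theta)+U\,(1-m(\theta))&\text{if }\sigma(\theta)=0.\end{cases}$$
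Each $V(\theta)$ is uniform. Replace $\sigma$ by $\mathbf 1\{V<\hat u\}$ or $\mathbf 1\{V<\hat v\}$, according to its type. The new path has mean $\hat u$ or $\hat v$. If $\sigma$ already had that mean, it is unchanged.

3. Use the adjusted paths, in the time $t=T'\theta$, as inputs to a node of each type. Its trajectory is well defined on all of $\mathbb R$, since each deactivation mark (Sec. IV.B) erases its past. Let $\nu_e',\nu_i'$ be the laws of these trajectories in the time $\theta$. With $p,h$ as in Lemma 2, put $\eta'=-\operatorname{Cov}(p,h)/\hat u$ for each type.

The construction is invariant under the unit shift, and jump rates in the time $t$ are at most $a$. Thus $\nu_e',\nu_i'\in\mathcal P$.

The adjusted inputs have binomial one-time laws with parameters $\hat u,\hat v$. The periodic extension of $x$ is continuous and obeys $\dot x/x\ge-3/2$, so it satisfies (S5). The proof of Lemma 2, with the integral in (S4) starting at $-\infty$, therefore gives $\eta'\in\mathcal H$. So the map sends $\mathcal C$ into itself.

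*Continuity.* Take a convergent sequence in $\mathcal C$. The functions $\eta_n(t/T_n)$ converge weak-* on bounded intervals. Equation (S1) is affine in $\eta$ and locally Lipschitz in $(x,y)$. By Arzelà-Ascoli and uniqueness, its solutions converge uniformly until slightly after the limiting return time $T'$.

The limiting orbit avoids $\Gamma$ on $(0,T')$, and crosses it transversally at $T'$ with $q\le5/4$. Also $T_n'\ge T_-$. Hence the return times and return points converge, and $\hat u_n,\hat v_n$ converge uniformly.

By Skorokhod's representation, we may assume that the paths of step 2 converge almost surely in $L^1_{\rm loc}$. We keep the same variables $U$. The means $m_n$ then converge in $L^1_{\rm loc}$, and $V_n\to V$ in $\mathbb P\otimes d\theta$-measure on bounded intervals. Since $V(\theta)$ has no atoms, the adjusted paths and the bounded rates $h_n$ converge in the same sense.

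Drive the nodes of step 3, in the time $\theta$, by thinning common Poisson processes. On any bounded interval, their accepted marks agree with probability tending to one. Since a deactivation mark erases the past, their trajectories also agree on any bounded interval with probability tending to one. So the output laws converge. For an output path $\sigma$ we have $\operatorname{Cov}(p,h)=\operatorname{Cov}(\sigma,h)$, so $\eta_n'\to\eta'$ in $L^1_{\rm loc}$ as well.

*The fixed point.* At a fixed point, $T'=T$, $q_0'=q_0$ and $\eta'=\eta$. Thus $(x,y)$ is a $T$-periodic solution of (S1), and $u$ satisfies
$$\dot u=-u+(1-u)\,\mathbb Eh-\operatorname{Cov}(p,h),$$
where $p,h$ belong to the excitatory node of step 3. The mean $m$ of that node satisfies (S3). The difference $z=m-u$ is therefore a solution of $\dot z=-(1+\mathbb Eh)z$ that is bounded on $\mathbb R$, and so it vanishes. In the same way, the inhibitory node has mean $v$.

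Since $\nu'=\nu$, step 2 leaves the paths unchanged. Independent inputs with laws $\nu_e,\nu_i$ thus produce outputs with these same laws.

*The process on the tree.* Place independent trajectories with laws $\nu_e,\nu_i$ at depth $n$, and drive the nodes of smaller depth by independent Poisson marks. By the fixed-point property, these constructions are consistent in $n$. Kolmogorov's extension theorem gives a joint law of all trajectories and marks, invariant under the time shift by $T$.

Fix $t$ and $n$. The marks at depth less than $n$ are independent of all trajectories at depth at least $n$. Those trajectories, together with the marks at depth less than $n$ up to time $t$, determine the history of the whole tree up to time $t$. The later marks at depth less than $n$ are therefore independent of this history. As $n$ is arbitrary, all marks after time $t$ are independent of it.

By uniqueness of the graphical construction (Sec. IV.B), the process is the EI-CP. Its law is $T$-periodic, and its densities satisfy Proposition 4. The period is minimal because they meet $\Gamma$ only once in $[0,T)$. ∎

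### F. The Hopf line and the asynchronous state

*Proof of Theorem 3(i).* The square $[0,k]^2$ is forward invariant. At a fixed point, $v=au/(1+au)$, and $u$ is a zero of a rational function that equals $-1$ at $u=1$. There are thus finitely many fixed points.

For $a\le2$, Eq. (S22) and $F_x\le1$ give $\operatorname{div}<0$ wherever $u>0$. Bendixson's criterion excludes periodic orbits and closed loops of connecting orbits. By the Poincaré-Bendixson theorem [17], every limit set is a single fixed point. ∎

*Proof of Theorem 3(ii).* A fixed point with $x>0$ satisfies $a(1-u)g=1$ and $q=a(1-v)$, so $v\le au$. If $u\le1/4$, Lemma 1(a) gives $1-a\beta x\le g\le2/3$, so $x\ge c$. Lemma 1(b) gives
$$\frac1a\le g\le\Big(1-\frac a4\Big)_++C\,(u+x^{-1/2}).$$
Since $(1-a/4)_+<1/a$, there is $u_0\in(0,1/4)$ such that every fixed point with $0<u\le u_0$ has $c\le x\le C$.

Let $(k,\kappa)\to(\infty,1/4)$. By (S23) below, the vector field converges in $C^1$ on compact sets to
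$$(-x+aF,\ -y+ax),$$
where now $X,Y$ are Poisson with means $x,\beta y$, and $r=1/(4\beta)$. Lemma 1 passes to this limit. It suffices to show that the limiting field has a unique positive fixed point, that this point is nondegenerate, and that it has the stated type.

*Uniqueness.* Positive fixed points solve $y=ax$ and $G(x)=1/a$, where $G(x)=g(x,ax)$. By Lemma 1, $G(0^+)=1$ and $G(\infty)=(1-a/4)_+$. The Poisson identity $\mathbb E[X\phi(X)]=x\,\mathbb E\phi(X+1)$, and its analogue for $Y$, give
$$xF_x=\mathbb E\big[X(Z_+-(Z-1)_+)\big]\le\mathbb E[X\mathbf 1_{Z>0}],$$
$$yF_y=\mathbb E\big[Y(Z_+-(Z+r)_+)\big]<-r\,\mathbb E[Y\mathbf 1_{Z>0}].$$
The second inequality is strict because of the event $X=1$, $Y=\lceil1/r\rceil$. Adding them gives $x^2G'=xF_x+yF_y-F<0$.

So there is exactly one positive fixed point. Its Jacobian has determinant $-axG'>0$ and trace $aF_x-2$. Moreover, $1/a=g\ge\mathbb P(Y=0)$ gives $\beta y\ge\ln a$. In the rest of the proof, constants depend only on $\alpha$.

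*Large $a$.* The variable $X(Z_+-(Z-1)_+)-Z_+$ vanishes if $X\le1$, and is at most $X(X-1)\mathbf 1_{Z>0}$ otherwise. Hence $xF_x-F\le x^2\,\mathbb P(Z>-2)$. For $a\ge8$, Lemma 1(c) then gives, at the fixed point,
$$aF_x\le1+y\,\mathbb P(Z>-2)\le1+Cye^{-cy}.$$
As $a\to\infty$ we have $y\to\infty$, so the trace becomes negative.

*The case $a\downarrow2$.* At the fixed point,
$$J:=\mathbb E(-Z)_+=F-\mathbb EZ=\frac{(a-2)^2}{4a}\,x .$$
For $a\le3$ we have $\mathbb EZ\ge x/4$, and a Chernoff bound gives $J\le Ce^{-cx}$. Since $x\ge c$, it follows that $x=O(|\ln(a-2)|)$, and so $J=O\big((a-2)^2|\ln(a-2)|\big)$.

Next use the Poisson identity, Hölder's inequality and $\mathbb EY\ge\ln2$:
$$1-F_x\le\mathbb P(Z<0)=\frac{\mathbb E[Y\mathbf 1_{Z<-r}]}{\mathbb EY}\le C\,\mathbb P(Z<-r)^{3/4}\le CJ^{3/4}=o(a-2).$$
The trace equals $a-2-a(1-F_x)$, and is therefore positive for $a$ close to $2$. ∎

## IV. Methods

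### A. Bounds on the input

We prove Lemma 1.

(a) Jensen's inequality gives $F\ge(x-\kappa y)_+$. Also $X\mathbf 1_{Y=0}\le Z_+\le X$, and $\mathbb P(Y=0)\ge1-\beta y$.

(b) We have $F\le(\mathbb EZ)_++\sqrt{\operatorname{Var}Z}$ and $\operatorname{Var}Z\le x+r\kappa y$.

(c) Let $Z'$ be $Z$ with one excitatory input removed, and $Z''$ be $Z$ with one inhibitory input removed. Differentiating the binomial laws gives
$$F_x=\mathbb E[(Z'+1)_+-Z'_+],\qquad F_y=\beta\,\mathbb E[(Z''-r)_+-Z''_+]. \tag{S23}$$
Since $Z'\le Z$, we get $0\le F_x\le\mathbb P(Z>-1)$. Similarly,
$$F\le\mathbb E[X\mathbf 1_{Z>0}]=x\,\mathbb P(Z'>-1)\le x\,\mathbb P(Z>-1).$$
If $\kappa q\ge2$, then $x\le\kappa y/2$. For a small fixed $\zeta>0$,
$$\ln\mathbb Ee^{\zeta Z}\le x(e^\zeta-1)+\beta y(e^{-r\zeta}-1)\le y\Big[-\frac{\kappa\zeta}{2}+C\zeta^2\Big]\le-cy. \tag{S24}$$
Markov's inequality now gives the three exponential bounds.

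(d) If $\kappa q\le2$, then $\operatorname{Var}Z_+\le\operatorname{Var}Z\le(1+2r)x$. If $\kappa q\ge2$, then (S24) gives
$$\mathbb EZ_+^2\le\mathbb E[XZ_+]=x\,\mathbb E(Z'+1)_+\le Cx .\qquad∎$$

### B. Graphical construction and the limit of large networks

Give each node independent Poisson marks: deactivation marks at rate $1$, and activation marks at rate $a$. An activation mark is accepted with probability $h/a$, where $h\le a$ is the activation rate determined by the current inputs.

To find the state of a node at time $t$, follow its marks backwards in time, and add its $K$ inputs to the exploration at each activation mark. This exploration is dominated by a branching process in which each individual produces $K$ new ones at rate $a$. It is almost surely finite. The marks and the initial configuration therefore determine the process on the tree uniquely.

On a quenched network of $N$ nodes, reveal the inputs only when the exploration needs them. For fixed $t$ and $K$, the explorations from two distinct nodes form disjoint trees with probability tending to one as $N\to\infty$. The active fractions of the two populations thus have means tending to the tree values $u(t),v(t)$, and variances tending to zero.

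The change of either fraction over a time interval is bounded by the number of marks per node in that interval. The convergence in probability is therefore uniform on bounded time intervals. In particular, Theorem 1(i) describes any fixed number of bursts of a finite quenched network, with probability tending to one as $N\to\infty$.
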